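\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\A}{\bs{A}}
\newcommand{\At}{\bs{A}^{\mathrm{T}}}
\newcommand{\W}{\bs{W}}
\newcommand{\D}{\bs{D}}
\newcommand{\I}{\bs{I}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\mmse}{\mathrm{mmse}}

\begin{document}

\title{Approximate Message-Passing with Constant Memory:
Random Diagonal Taps Versus Scalar Taps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convolutional approximate message-passing (CAMP) and its successors avoid
matrix inversion by storing the messages of every past iteration. This paper
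asks whether such long memory is necessary. The setting is the large system
limit for i.i.d.\ signals, Gaussian noise, and right-orthogonally invariant
sensing matrices with bounded spectrum. We construct an algorithm whose Onsager
correction uses a random diagonal matrix. It stores four vectors, takes four
matrix-vector products per iteration, and has Gaussian errors in every
iteration. If the fixed point of orthogonal/vector AMP is non-critical and the
damping is strong enough, its mean-square error converges geometrically to that
of orthogonal/vector AMP. We then prove that scalar taps cannot do this. For a
non-Gaussian signal and a generic spectrum, no exactly corrected algorithm with
scalar taps, bounded memory, and boundedly many products per iteration
converges geometrically to that error, however its taps vary in time. Finally,
exactly corrected restart-free algorithms with the same two products as AMP
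must store at least $\sqrt{t}$ vectors in iteration~$t$ if their taps are
scalar and the $\eta$-transform is not algebraic. This order is attained for
generic spectra.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Onsager correction makes the estimation errors of
approximate message-passing (AMP)~\cite{Donoho09} asymptotically Gaussian for
sensing matrices with independent and identically distributed (i.i.d.)
Gaussian elements~\cite{Bayati11}. It needs only the latest residual.
Orthogonal/vector AMP (OAMP/VAMP)~\cite{Ma17,Rangan19,Takeuchi20} keeps both
the Gaussianity and the short memory for right-orthogonally invariant matrices,
but it solves a linear system in each iteration.

Takeuchi's convolutional AMP (CAMP)~\cite{CAMP} removed the linear system at
the price of memory: its correction in iteration~$t$ is a weighted sum of $t$
past vectors. Sums of this kind also appear in
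\cite{Opper16,Fan22,Takeuchi21}, in memory AMP (MAMP)~\cite{Liu22}, and in
warm-started conjugate-gradient VAMP~\cite{Skuratovs22}. Two ways of shortening
the memory have been studied. One can restart an inner solver in each
iteration~\cite{Takeuchi17}, but a fixed number of inner steps generally misses
the fixed point of OAMP/VAMP. One can also keep only part of the
sum~\cite{Huang26}, but discarding non-zero taps makes the correction inexact.
We therefore ask whether, for a general spectrum, one algorithm can have
\begin{enumerate}
\item bounded memory and boundedly many matrix-vector products per iteration,
\item an exact Onsager correction in every iteration, and
\item geometric convergence to the mean-square error (MSE) of OAMP/VAMP.
\end{enumerate}

In the model of Section~\ref{sec_model}, the answer depends on whether the taps
are scalars. We propose diagonally corrected AMP (DC-AMP), in which each
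measurement runs a one-pole filter with its own random pole. Averaged over the
measurements, these filters reproduce the long convolution exactly. DC-AMP has
properties 1) and 2) for every bounded spectrum (Theorem~\ref{thm_gauss}). With
enough damping it has property 3) whenever the fixed point is non-critical,
which is the case for almost every noise variance (Theorem~\ref{thm_conv}). In
contrast, for a non-Gaussian signal and a generic spectrum, no scalar-tap
algorithm has all three properties (Theorem~\ref{thm_imp}). This converse
allows arbitrary time-varying taps, inner loops, and restarts.

We also quantify the memory of exactly corrected algorithms that, like CAMP,
use one pair of products per iteration and never restart. With scalar taps they
need $\sqrt{t}$ vectors unless the $\eta$-transform is algebraic, and about
$2\sqrt{t}$ suffice for generic spectra (Theorem~\ref{thm_sqrt}). When the left
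singular matrix is Haar or the identity, a randomly sampled CAMP has Gaussian
errors with four vectors (Theorem~\ref{thm_camp}). These two theorems concern
the correction only and make no claim on convergence.

Several ingredients come from earlier work. The gradient step in DC-AMP is that
of MAMP~\cite{Liu22}, and its correction resembles a Monte Carlo control
variate. Lemma~\ref{lem_se} adapts standard state evolution (SE), and
Lemma~\ref{lem_den} is a sufficient-statistic argument in the spirit of
\cite{Takeuchi22,Montanari22,Dudeja24}. The summation over time scales in
Lemma~\ref{lem_few} is modeled on a data-structure lower
bound~\cite{Patrascu06}. Theorem~\ref{thm_sqrt} is a quantitative relative of
the Burchnall--Chaundy theorem on commuting operators~\cite{Burchnall23}. The
analogous question on short recurrences for Krylov methods was answered in
\cite{Faber84}.

\section{Measurement Model} \label{sec_model}
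We observe
\begin{equation}
\bs{y}=\A\bs{x}+\bs{w},\quad
\bs{w}\sim\mathcal{N}(\bs{0},\sigma^{2}\I_{M}),\quad\sigma^{2}>0,
\end{equation}
where $\A\in\R^{M\times N}$, $\bs{x}$, and $\bs{w}$ are independent. The
elements of $\bs{x}$ are i.i.d.\ copies of a variable $X$ with $\E[X]=0$ and
$\E[X^{2}]=1$. In the singular-value decomposition
$\A=\bs{U}\bs{\Sigma}\bs{V}^{\tp}$, the matrix $\bs{V}$ is Haar and independent
of $\bs{U}\bs{\Sigma}$. The large system limit is $N\to\infty$ with
$M/N\to\delta\in(0,\infty)$. It is taken in probability, and always before the
number of iterations grows.

Let $\W=\At\A$. We assume that, almost surely, the eigenvalues of $\W$ lie in
$[0,L]$ for all large $N$ and their empirical distribution converges to a fixed
law $\mu$. Its moments are denoted by $\mu_{k}$, with $\mu_{1}=1$, and its
$\eta$-transform is $\eta(z)=\int(1+z\lambda)^{-1}d\mu$. So that SE has a
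limit, we also assume that $N^{-1}\sum_{i}[\A\At]_{ii}^{2}$ converges to a
constant $\nu$. One has $\nu=\delta^{-1}$ for Haar $\bs{U}$ and $\nu=\mu_{2}$
for $\bs{U}=\I$.

We recall the SE of OAMP/VAMP~\cite{Ma17,Rangan19}. For
$H\sim\mathcal{N}(0,\tau)$ independent of $X$, let
$\hat{f}_{\tau}(r)=\E[X|X+H=r]$, and let $\mmse(\tau)$ be its MSE. The function
$\hat{f}_{\tau}$ is continuous. It grows at most linearly: the likelihood
decreases in $(X-r)^{2}$, so that $\E[(X-r)^{2}|X+H=r]\leq1+r^{2}$. Define
\begin{equation}
f_{\tau}(r)=\frac{\hat{f}_{\tau}(r)-\xi r}{1-\xi},\quad
\varphi(\tau)=\frac{\mmse(\tau)}{1-\xi},
\end{equation}
with $\xi=\mmse(\tau)/\tau$. The orthogonality principle shows that
$Q=f_{\tau}(X+H)-X$ satisfies
\begin{equation} \label{orth}
\E[QH]=0,\quad \E[Q^{2}]=-\E[QX]=\varphi(\tau).
\end{equation}
From $\mmse(\tau)\leq\tau/(1+\tau)$ we get $0<\varphi\leq1$. The function
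$\mmse$ is smooth, with derivative
$\tau^{-2}\E[\mathrm{Var}(X|X+H)^{2}]$~\cite{Guo11}. Jensen's inequality then
gives $\varphi'\geq0$. Equality needs a constant posterior variance, which
forces $X$ to be Gaussian.

For $v>0$ and $c=\sigma^{2}/v$, define
\begin{equation}
\gamma(v)=\int\frac{\lambda\,d\mu}{c+\lambda},\quad
\chi(v)=\frac{v}{\gamma(v)}-v.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation} \label{var}
\chi(v)=\min_{\pi:\int\lambda\pi d\mu=1}
\int\left\{\sigma^{2}\lambda\pi^{2}+v(\lambda\pi-1)^{2}\right\}d\mu,
\end{equation}
with minimizer $\pi=1/\{\gamma(v)(c+\lambda)\}$. Thus $\chi$ is non-decreasing
and $\chi\geq\sigma^{2}$.

The SE of OAMP/VAMP iterates $\varphi\circ\chi$ from $v=1$. It converges to the
largest fixed point $v_{*}\in(0,1]$, and the limiting MSE is
\begin{equation}
\mathcal{E}_{*}=\mmse(\tau_{*}),\quad\tau_{*}=\chi(v_{*}).
\end{equation}
We call the fixed point \emph{non-critical} if $(\varphi\circ\chi)'(v_{*})<1$.
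This holds for Lebesgue-almost every $\sigma^{2}$. Indeed, the derivative is
zero for Gaussian $X$. Otherwise it is at most one, and the fixed-point
equation locally determines $\sigma^{2}$ as a smooth function of $v$. A
derivative equal to one makes $\sigma^{2}$ a critical value of that function,
so Sard's theorem applies.

\section{Diagonally Corrected AMP}
\subsection{Algorithm}
Draw once an $M\times M$ diagonal matrix $\D$ whose diagonal elements are
i.i.d.\ with law $\mu$, independently of everything else. Fix a damping factor
$\theta\in(0,1]$. Starting from $\bs{x}_{0}=\bs{0}$ and
$\bs{z}_{-1}=\bs{z}'_{-1}=\bs{0}$, DC-AMP computes
$\bs{e}_{t}=\bs{y}-\A\bs{x}_{t}$ and
\begin{align}
\bs{z}_{t}&=\frac{\bs{e}_{t}+(L\I-\A\At)\bs{z}_{t-1}}{c_{t}+L},\label{z}\\
\bs{z}'_{t}&=\frac{\bs{e}_{t}+(L\I-\D)\bs{z}'_{t-1}}{c_{t}+L},\label{twin}\\
\bs{r}_{t}&=\bs{x}_{t}+\frac{\At}{\gamma_{t}}\left[\bs{z}_{t}
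+\D\{(c_{t}\I+\D)^{-1}\bs{e}_{t}-\bs{z}'_{t}\}\right],\label{r}\\
\bs{x}_{t+1}&=(1-\theta)\bs{x}_{t}+\theta f_{\tau_{t}}(\bs{r}_{t}).\label{x}
\end{align}
Scalar functions act element-wise, and the estimate of $\bs{x}$ is
$\hat{f}_{\tau_{t}}(\bs{r}_{t})$. Write $\bs{q}_{t}=\bs{x}_{t}-\bs{x}$ and
$\bs{h}_{t}=\bs{r}_{t}-\bs{x}$. The parameters are $c_{t}=\sigma^{2}/v_{t}$ and
$\gamma_{t}=\gamma(v_{t})$, where $v_{t}$ and $\tau_{t}$ are the SE limits of
$N^{-1}\|\bs{q}_{t}\|^{2}$ and $N^{-1}\|\bs{h}_{t}\|^{2}$.

Equation~(\ref{z}) is one gradient step toward the vector
$(c_{t}\I+\A\At)^{-1}\bs{e}_{t}$ used by OAMP/VAMP. Equation~(\ref{twin}) takes
the same step for a diagonal system, whose exact solution is available. The
error made on the diagonal system serves as the correction in (\ref{r}).

Only $\bs{x}_{t+1}$, $\bs{z}_{t}$, $\bs{z}'_{t}$, and the diagonal of $\D$ are
carried to the next iteration. Apart from the four products, an iteration costs
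$\mathcal{O}(N)$ element-wise operations. Table~\ref{table1} lists the costs of
algorithms that need no matrix inversion.

\begin{table}
\caption{Cost of iteration~$t$.}
\label{table1}
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Products with $\A$, $\At$ & Stored vectors\\
\hline
AMP (i.i.d.\ matrices) & 2 & 2\\
CAMP~\cite{CAMP} & 2 & $\mathcal{O}(t)$\\
MAMP, full memory~\cite{Liu22,Huang26} & 2--4 & $\mathcal{O}(t)$\\
DC-AMP & 4 & 4\\
Sampled CAMP (Section~\ref{sec_sampled}) & 2 & 4\\
\hline
\end{tabular}
\end{table}

\subsection{State Evolution}
Since $\D$ need not commute with $\A\At$, we require a version of the general
error model in \cite{Takeuchi21} with non-diagonal filters. Consider
\begin{align}
\bs{q}_{t}&=\psi_{t}(\bs{x},\bs{h}_{0},\ldots,\bs{h}_{t-1}),\nonumber\\
\bs{h}_{t}&=\bs{V}\Bigl(\sum_{s=0}^{t}\bs{P}_{t,s}\bs{V}^{\tp}\bs{q}_{s}
+\bs{n}_{t}\Bigr),\label{gem}
\end{align}
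where each $\psi_{t}$ is element-wise, continuous, and of at most linear
growth. The family $\{\bs{P}_{t,s},\bs{n}_{t}\}$ is independent of
$(\bs{V},\bs{x})$, and each $\bs{P}_{t,s}$ has spectral norm bounded in $N$.
All $N^{-1}\Tr(\bs{P}_{t,s}^{\tp}\bs{P}_{t',s'})$ and
$N^{-1}\bs{n}_{t}^{\tp}\bs{n}_{t'}$ are assumed to converge to constants.

Define recursively $Q_{t}=\psi_{t}(X,H_{0},\ldots,H_{t-1})$ and a centered
Gaussian sequence $\{H_{t}\}$, independent of $X$, by
\begin{align}
\E[H_{t}H_{t'}]=\lim\frac{1}{N}\Bigl\{&\sum_{s,s'}\E[Q_{s}Q_{s'}]
\Tr(\bs{P}_{t,s}^{\tp}\bs{P}_{t',s'})\nonumber\\
&+\bs{n}_{t}^{\tp}\bs{n}_{t'}\Bigr\}.\label{se}
\end{align}
We say that the errors are \emph{asymptotically Gaussian} if, for every $t$,
the empirical distribution of the rows of
$(\bs{x},\bs{h}_{0},\ldots,\bs{h}_{t})$ converges in the quadratic Wasserstein
distance to the joint law of $X$ and an independent centered Gaussian vector.

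\begin{lemma} \label{lem_se}
If $N^{-1}\Tr(\bs{P}_{t,s})\to0$ for $s\leq t$ and $\E[Q_{t}H_{s}]=0$ for
$s<t$, then the errors are asymptotically Gaussian with limit
$(X,H_{0},\ldots,H_{t})$.
\end{lemma}
\begin{IEEEproof}
We use the conditioning technique of \cite{Bolthausen14,Rangan19,Takeuchi20}.
Write $\bs{a}\approx\bs{b}$ if $N^{-1}\|\bs{a}-\bs{b}\|^{2}\to0$. We construct
independent standard Gaussian vectors
$\bs{\zeta}_{0},\bs{\zeta}'_{0},\bs{\zeta}_{1},\ldots$, independent of
$(\bs{x},\{\bs{P}_{t,s},\bs{n}_{t}\})$, such that
$\bs{V}^{\tp}\bs{q}_{t}\approx\bar{\bs{b}}_{t}$ and
$\bs{h}_{t}\approx\bar{\bs{h}}_{t}$. Here $\bar{\bs{b}}_{t}$ and
$\bar{\bs{h}}_{t}$ are fixed linear combinations of
$\{\bs{\zeta}_{s}\}_{s\leq t}$ and $\{\bs{\zeta}'_{s}\}_{s\leq t}$, with
element-wise covariances $\E[Q_{s}Q_{t}]$ and $\E[H_{s}H_{t}]$, respectively.
The lemma then follows from the law of large numbers.

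Proceeding by induction, put
$\bar{\bs{q}}_{t}=\psi_{t}(\bs{x},\bar{\bs{h}}_{0},\ldots,\bar{\bs{h}}_{t-1})$
and $\bar{\bs{m}}_{t}=\sum_{s}\bs{P}_{t,s}\bar{\bs{b}}_{s}+\bs{n}_{t}$.
Continuity and linear growth give $\bs{q}_{t}\approx\bar{\bs{q}}_{t}$, and the
norm bounds give $\bs{h}_{t}\approx\bs{V}\bar{\bs{m}}_{t}$. Reveal
$\bs{V}^{\tp}\bar{\bs{q}}_{0},\bs{V}\bar{\bs{m}}_{0},
\bs{V}^{\tp}\bar{\bs{q}}_{1},\ldots$ in this order. Skip $\bar{\bs{q}}_{t}$ if
it is $\approx$ a fixed combination of the earlier $\bar{\bs{q}}_{s}$, and
define $\bar{\bs{b}}_{t}$ by that combination. Treat $\bar{\bs{m}}_{t}$ and
$\bar{\bs{h}}_{t}$ likewise.

Regression on $H_{0},\ldots,H_{s-1}$ extends $\E[Q_{s}H_{s'}]=0$ to all $s'$,
so $N^{-1}\bar{\bs{q}}_{s}^{\tp}\bar{\bs{h}}_{s'}\to0$. Concentration of
Gaussian quadratic forms gives
$N^{-1}\bar{\bs{b}}_{s}^{\tp}\bar{\bs{m}}_{s'}\to0$ and
$N^{-1}\bar{\bs{m}}_{s}^{\tp}\bar{\bs{m}}_{s'}\to\E[H_{s}H_{s'}]$. Hence the
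vectors revealed on either side of $\bs{V}$ have a non-singular, block-diagonal
limiting Gram matrix. The projection of a new $\bar{\bs{q}}_{t}$ onto them is
therefore $\approx$ a fixed combination of the earlier $\bar{\bs{q}}_{s}$.

Given the past, $\bs{V}$ is a Haar isometry between the orthogonal complements
of the revealed vectors. Thus $\bs{V}^{\tp}$ maps the rest of
$\bar{\bs{q}}_{t}$ to a uniformly oriented vector in a subspace of bounded
codimension. This vector is $\approx$ a constant times a fresh
$\bs{\zeta}_{t}$, which defines $\bar{\bs{b}}_{t}$. Its covariances are correct
because $\bs{V}$ preserves inner products. The same argument applied to
$\bar{\bs{m}}_{t}$ defines $\bar{\bs{h}}_{t}$.
\end{IEEEproof}

The next lemma is used for both the convergence and the converse.

\begin{lemma} \label{lem_den}
Let $\bs{H}$ be a centered Gaussian vector independent of $X$, with
$\mathrm{Cov}(\bs{H})\succeq\tau\bs{\alpha}\bs{\alpha}^{\tp}$ for a vector
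$\bs{\alpha}$ and some $\tau>0$. Let $Y$ be a square-integrable function of
$\bs{\alpha}X+\bs{H}$. Then $\E[(Y-X)^{2}]\geq\mmse(\tau)$. If also
$\E[Y\bs{H}]=\bs{0}$, then $\E[(Y-X)^{2}]\geq\varphi(\tau)$.
\end{lemma}
\begin{IEEEproof}
Write $\bs{H}=\bs{\alpha}H+\tilde{\bs{H}}$ with independent Gaussian
$H\sim\mathcal{N}(0,\tau)$ and $\tilde{\bs{H}}$. Then $Y$ is a function of
$(X+H,\tilde{\bs{H}})$. This gives the first claim and shows that $Y$ is
orthogonal to $\hat{f}_{\tau}(X+H)-X$. Since $\E[H|X,\bs{H}]$ is linear in
$\bs{H}$, the extra hypothesis gives $\E[YH]=0$. The variable $Q$ in
(\ref{orth}) is a combination of $\hat{f}_{\tau}(X+H)-X$ and $H$, so
$\E[QY]=0$. Hence $\E[Q(Y-X)]=\varphi(\tau)=\E[Q^{2}]$, and the Cauchy--Schwarz
inequality finishes the proof.
\end{IEEEproof}

\begin{theorem} \label{thm_gauss}
In the model of Section~\ref{sec_model}, for every $\theta\in(0,1]$, DC-AMP is
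well defined and its errors are asymptotically Gaussian. Its MSE in
iteration~$t$ converges to $\mmse(\tau_{t})$ in the large system limit.
Moreover, $v_{*}\leq v_{t}\leq1$ and $\tau_{t}\geq\tau_{*}$.
\end{theorem}
\begin{IEEEproof}
The following steps form one induction on $t$. Solving (\ref{z}) and
(\ref{twin}) gives $\bs{z}_{t}=\sum_{s}\pi_{t,s}(\A\At)\bs{e}_{s}$ and
$\bs{z}'_{t}=\sum_{s}\pi_{t,s}(\D)\bs{e}_{s}$ with the same polynomials
$\pi_{t,s}$. Therefore
\begin{equation} \label{h}
\bs{h}_{t}=\bs{q}_{t}+\sum_{s=0}^{t}\At\bs{F}_{t,s}(\bs{w}-\A\bs{q}_{s}),
\end{equation}
\[
\gamma_{t}\bs{F}_{t,s}=\pi_{t,s}(\A\At)-\D\pi_{t,s}(\D)
+1_{s=t}\D(c_{t}\I+\D)^{-1}.
\]
This has the form (\ref{gem}), because $\bs{F}_{t,s}$ does not depend on
$\bs{V}$. For bounded $g$, Chebyshev's inequality and $\mu_{1}=1$ give
\[
\frac{1}{N}\Tr\{\At g(\D)\A\}=\frac{1}{N}\sum_{i}[\A\At]_{ii}g(D_{ii})
\to\int g\,d\mu.
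\]
The first two terms of $\gamma_{t}\bs{F}_{t,s}$ thus contribute
$\pm\int\lambda\pi_{t,s}d\mu$ and cancel. We obtain
$N^{-1}\Tr(\At\bs{F}_{t,s}\A)\to1_{s=t}$, which is the trace condition in
Lemma~\ref{lem_se}.

The traces in (\ref{se}) also converge. They concentrate because changing one
$D_{ii}$ changes them by $\mathcal{O}(1)$ before normalization. Their means are
determined by $\mu$, except that $N^{-1}\Tr\{g(\D)\A\At\tilde{g}(\D)\A\At\}$
tends to
$\mu_{2}\int gd\mu\int\tilde{g}d\mu+\nu\,\mathrm{Cov}_{\mu}(g,\tilde{g})$. The
noise terms are Gaussian quadratic forms and converge as well.

Put $\tilde{Q}_{t}=f_{\tau_{t}}(X+H_{t})-X$. Then $Q_{0}=-X$ and
$Q_{t+1}=(1-\theta)Q_{t}+\theta\tilde{Q}_{t}$. By (\ref{orth}) and regression
on $H_{t}$, the variable $\tilde{Q}_{t}$ is orthogonal to the whole Gaussian
sequence. Lemma~\ref{lem_se} therefore applies, and $\varphi\leq1$ gives
$v_{t}\leq1$. By inserting extra steps in (\ref{gem}), we can include the
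errors of the exact filter,
\[
\bs{h}^{\circ}_{t}=\bs{q}_{t}
+\gamma_{t}^{-1}\At(c_{t}\I+\A\At)^{-1}\bs{e}_{t}.
\]
Their limits $H^{\circ}_{t}$ have variance $\chi(v_{t})$ by (\ref{var}) and
(\ref{se}).

It remains to prove the lower bounds, which also keep $v_{t}$ and $\tau_{t}$
positive. Call a linear combination affine if its weights sum to one. We claim:
\begin{itemize}
\item[(a)] every affine combination of $\{Q_{s}\}_{s\leq t}$ has second moment
at least $v_{*}$;
\item[(b)] every affine combination of $\{H_{s},H^{\circ}_{s}\}_{s\leq t}$ has
variance at least $\tau_{*}$.
\end{itemize}
Claim (a) holds for $t=0$. It says
$[\E Q_{s}Q_{s'}]\succeq v_{*}\bs{1}\bs{1}^{\tp}$. By (\ref{h}), a combination
in (b) comes from a vector $\sum_{s}\bs{P}_{s}\bs{q}_{s}+\bs{F}\bs{w}$ with
$\sum_{s}\bs{P}_{s}=\I-\bs{F}\A$ and $N^{-1}\Tr(\bs{F}\A)\to1$. By (\ref{se})
and (a), its variance is at least the limit of
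\[
N^{-1}\left(v_{*}\|\I-\bs{F}\A\|_{\mathrm{F}}^{2}
+\sigma^{2}\|\bs{F}\|_{\mathrm{F}}^{2}\right).
\]
With $c_{*}=\sigma^{2}/v_{*}$, this equals
$v_{*}N^{-1}\Tr\{\bs{F}(c_{*}\I+\A\At)\bs{F}^{\tp}\}-v_{*}+o(1)$. The
Cauchy--Schwarz inequality for $\Tr(\bs{F}\A)$ bounds the limit below by
$v_{*}/\gamma(v_{*})-v_{*}=\tau_{*}$. This proves (b). Lemma~\ref{lem_den} with
$\bs{\alpha}=\bs{1}$ and $\varphi(\tau_{*})=v_{*}$ then gives (a) for $t+1$.
\end{IEEEproof}

\subsection{Convergence}
\begin{theorem} \label{thm_conv}
In the model of Section~\ref{sec_model}, suppose that the fixed point is
non-critical. There are $\theta_{0},\beta>0$, depending only on $\mu$, $L$,
$\sigma^{2}$, and the law of $X$, such that for every $\theta\in(0,\theta_{0}]$
and all $t$,
\begin{equation}
0\leq\mmse(\tau_{t})-\mathcal{E}_{*}\leq C_{\theta}(1-\beta\theta)^{2t}
\end{equation}
with a finite constant $C_{\theta}$.
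\end{theorem}
\begin{IEEEproof}
Below, $C$ denotes constants independent of $t$ and $\theta$. Since $v_{*}$ is
the largest fixed point and is non-critical, there is $\varrho\in[1/2,1)$ with
\begin{equation} \label{contract}
\varphi(\chi(v))-v_{*}\leq\varrho^{2}(v-v_{*}),\quad v\in[v_{*},1].
\end{equation}
Put $a_{t}=(v_{t}-v_{*})^{1/2}$ and
$\tilde{a}_{t}=(\varphi(\tau_{t})-v_{*})^{1/2}$. Let $\Delta_{t}$ and
$\epsilon_{t}$ be the $L^{2}$ norms of $Q_{t}-Q_{t-1}$ and
$H_{t}-H^{\circ}_{t}$.

The key point is that the excess variance controls the increments. By (a),
\[
\E\Bigl[\Bigl(\sum_{s}b_{s}Q_{s}\Bigr)^{2}\Bigr]
-v_{*}\Bigl(\sum_{s}b_{s}\Bigr)^{2}
\]
is a positive semi-definite form in the weights. Its square root obeys the
triangle inequality, and equals the $L^{2}$ norm when the weights sum to zero.
Since $\tilde{Q}_{t}$ is an affine combination of $Q_{t}$ and $Q_{t+1}$,
\begin{equation} \label{tri1}
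a_{t+1}\leq(1-\theta)a_{t}+\theta\tilde{a}_{t},\quad
\Delta_{t+1}\leq\theta(a_{t}+\tilde{a}_{t}).
\end{equation}
In the same way, (b) gives
\begin{equation} \label{tri2}
(\tau_{t}-\tau_{*})^{1/2}\leq(\chi(v_{t})-\tau_{*})^{1/2}+\epsilon_{t}.
\end{equation}

We next bound $\epsilon_{t}$. Let
$\bs{z}^{\circ}_{t}=(c_{t}\I+\A\At)^{-1}\bs{e}_{t}$. From (\ref{z}),
\[
\bs{z}_{t}-\bs{z}^{\circ}_{t}
=\frac{L\I-\A\At}{c_{t}+L}(\bs{z}_{t-1}-\bs{z}^{\circ}_{t}).
\]
Since $c_{t}\in[\sigma^{2},c_{*}]$, the matrix has norm at most
$\rho=L/(L+\sigma^{2})$. We also have $|c_{t}-c_{t-1}|\leq C\Delta_{t}$,
$\bs{e}_{t}-\bs{e}_{t-1}=-\A(\bs{q}_{t}-\bs{q}_{t-1})$, and
$N^{-1}\|\bs{e}_{t}\|^{2}\leq C+o(1)$. Hence
$N^{-1/2}\|\bs{z}^{\circ}_{t}-\bs{z}^{\circ}_{t-1}\|\leq C\Delta_{t}+o(1)$. All
of this holds for (\ref{twin}) with $\D$ in place of $\A\At$. By (\ref{r}),
$\bs{h}_{t}-\bs{h}^{\circ}_{t}$ is a uniformly bounded linear function of the
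two solver errors. Thus $\epsilon_{t}\leq u_{t}$, where
\begin{equation} \label{track}
u_{0}=C,\quad u_{t+1}=\rho u_{t}+C\Delta_{t+1}.
\end{equation}

Since $\Delta_{t}\leq2$, both $u_{t}$ and $\tau_{t}$ are bounded uniformly in
$t$ and $\theta$. So $\varphi$ and $\chi$ are only evaluated on fixed compact
intervals, where they are Lipschitz. Squaring (\ref{tri2}) gives
$\tau_{t}\leq\chi(v_{t})+Ca_{t}u_{t}+u_{t}^{2}$. With (\ref{contract}), this
yields $\tilde{a}_{t}^{2}\leq\varrho^{2}a_{t}^{2}+C(a_{t}u_{t}+u_{t}^{2})$, and
so $\tilde{a}_{t}\leq\varrho a_{t}+Cu_{t}$. Substitution in (\ref{tri1}) and
(\ref{track}) gives
\begin{align*}
a_{t+1}&\leq\{1-\theta(1-\varrho)\}a_{t}+C\theta u_{t},\\
u_{t+1}&\leq C\theta a_{t}+(\rho+C\theta)u_{t}.
\end{align*}
Hence each iteration multiplies $a_{t}+\sqrt{\theta}u_{t}$ by at most
\[
\max\left\{1-\theta(1-\varrho)+C\theta^{3/2},\;
\rho+C\theta+C\sqrt{\theta}\right\}.
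\]
For small $\theta$ this is at most $1-\beta\theta$ with $\beta=(1-\varrho)/2$.
Finally, (\ref{tri2}) gives $0\leq\tau_{t}-\tau_{*}\leq C(a_{t}+u_{t})^{2}$.
\end{IEEEproof}

\section{Limits of Scalar Taps}
\subsection{Algorithm Class}
A \emph{scalar-tap algorithm} of type $(m,d)$ stores a list $\bs{S}_{t}$ of $m$
vectors in $\R^{N}$, the first of which is $\bs{r}_{t}$. It starts from
$\bs{S}_{0}=\bs{o}_{0}(\W)\At\bs{y}$ and, for $t\geq1$, computes
$\bs{x}_{t}=f_{t-1}(\bs{r}_{t-1})$ and
\begin{equation} \label{class}
\bs{S}_{t}=\bs{\Phi}_{t}(\W)\bs{S}_{t-1}+\bs{b}_{t}(\W)\bs{x}_{t}
+\bs{o}_{t}(\W)\At\bs{y}.
\end{equation}
From now on, $f_{t}$ is any continuous denoiser of at most linear growth. The
$m\times m$ matrix $\bs{\Phi}_{t}$ and the $m$-vector $\bs{b}_{t}$ have real
polynomial entries of degree at most $d$, where $d\geq1$. The entries of
$\bs{o}_{t}$ are polynomials of any degree. The coefficients do not depend on
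$N$, but may depend arbitrarily on $t$ and on the model.

This covers any iteration built from linear combinations, one denoiser call, and
boundedly many products with $\A$ and $\At$. A stored vector $\bs{z}\in\R^{M}$
is represented by $\At\bs{z}$. Solving (\ref{class}) gives
\begin{equation}
\bs{r}_{t}=\pi_{t}(\W)\At\bs{y}+\sum_{s=1}^{t}p_{t,s}(\W)\bs{x}_{s}
\end{equation}
for some polynomials $\pi_{t}$ and $p_{t,s}$. The algorithm is \emph{exactly
corrected} if
\begin{equation} \label{exact}
\int p_{t,s}\,d\mu=0\quad\text{for all $1\leq s\leq t$}
\end{equation}
and the denoisers are divergence-free, meaning $\E[H_{t}f_{t}(R_{t})]=0$. Here
$R_{t}=\alpha_{t}X+H_{t}$, with $\alpha_{t}=\int\lambda\pi_{t}d\mu$, is the
limit of $\bs{r}_{t}$. It is given recursively by Lemma~\ref{lem_se}, with
$\bs{q}_{0}=\bs{x}$, $\bs{q}_{s}=\bs{x}_{s}$, and
$\bs{h}_{t}=\bs{r}_{t}-\alpha_{t}\bs{x}$. We write $X_{t+1}=f_{t}(R_{t})$.

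Being divergence-free is only a normalization, since a multiple of $\bs{r}_{t}$
can be moved from $f_{t}$ into $\bs{\Phi}_{t+1}$. Condition~(\ref{exact}) is
the design rule of CAMP~\cite[Theorem~1]{CAMP} and of MAMP~\cite{Liu22}.
Proposition~\ref{prop} below shows that Gaussianity forces it when the denoiser
outputs are linearly independent. The smallest asymptotic MSE of an
element-wise estimator based on all outputs so far is
\[
\mathcal{E}_{t}=\E\left[(X-\E[X|R_{0},\ldots,R_{t}])^{2}\right].
\]

\subsection{Impossibility of Geometric Convergence}
We call $\mu$ \emph{generic} if it dominates a positive multiple of Lebesgue
measure on some interval, and $\mu_{2},\mu_{3},\ldots$ are algebraically
independent over $\mathbb{Q}$. To justify the name, fix a compact interval and
the mass at zero. Consider the positive continuous densities on that interval
for which $\mu_{0}=\mu_{1}=1$. The map to any finite set of higher moments is
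open. Each non-zero rational polynomial in those moments therefore vanishes on
a nowhere dense set, and the generic laws form a dense $G_{\delta}$ set.

\begin{theorem} \label{thm_imp}
Suppose that $X$ is not Gaussian and $\mu$ is generic. For all finite $m$ and
$d$, every exactly corrected scalar-tap algorithm of type $(m,d)$ satisfies
$\mathcal{E}_{t}>\mathcal{E}_{*}$ and
\begin{equation}
\lim_{t\to\infty}\frac{1}{t}\ln(\mathcal{E}_{t}-\mathcal{E}_{*})=0.
\end{equation}
\end{theorem}

The proof has three steps. Fast progress needs filters of high degree. With
bounded memory, high degree produces many independent constraints
(\ref{exact}). Boundedly many coefficients per iteration cannot satisfy that
many constraints on many time scales at once.

Fix a horizon $T$. For $\ell$ dividing $T$, cut $\{1,\ldots,T\}$ into
consecutive blocks of length $\ell$. For a block $I$, consider the polynomials
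$p_{t,s}$ with $s,t\in I$, with the convention $\deg0=0$. Let $\mathsf{d}(I)$
be their largest degree, and let $\mathsf{j}(I)$ count their distinct degrees
that are at least two. Put
\[
\mathsf{d}_{\ell}=\frac{1}{T}\sum_{I}\mathsf{d}(I),\quad
\mathsf{j}_{\ell}=\frac{1}{T}\sum_{I}\mathsf{j}(I).
\]
The next three lemmas assume the hypotheses of Theorem~\ref{thm_imp}.

\begin{lemma} \label{lem_deg}
There is $C$, depending only on the model, such that
$\mathcal{E}_{T}-\mathcal{E}_{*}\geq
\exp\{-C-CT(\mathsf{d}_{\ell}+\ell^{-1})\}$.
\end{lemma}
\begin{IEEEproof}
Let $\bar{v}_{t}$ be the squared $L^{2}$ distance from $X$ to the span of
$X_{1},\ldots,X_{t}$, with $\bar{v}_{0}=1$. Assume inductively that
$\bar{v}_{t}\geq v_{*}$. Fix $0\leq s\leq t$, and let $n\geq0$ bound the
degrees of $p_{t',s'}$ for $s<s'\leq t'\leq t$.

Take a linear combination of $\bs{r}_{0},\ldots,\bs{r}_{t}$ with signal
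coefficient one. It has the form
$\pi(\W)\At\bs{y}+\sum_{s'}p_{s'}(\W)\bs{x}_{s'}$, where $F=\lambda\pi$
satisfies $\int Fd\mu=1$, and $\deg p_{s'}\leq n$ for $s'>s$. By (\ref{se}),
its noise variance is
\[
\tau=\sigma^{2}\!\int\!\lambda\pi^{2}d\mu
+\!\int\!\E\Bigl[\Bigl\{(F-1)X+\sum_{s'}p_{s'}X_{s'}\Bigr\}^{2}\Bigr]d\mu.
\]
Let $\Pi$ be the projection in $L^{2}(\mu)$ onto the orthogonal complement of
the polynomials of degree at most $n$. Split the function in braces by $\Pi$
and $1-\Pi$. The first part contains no $X_{s'}$ with $s'>s$. The second
integral is therefore at least
$v_{*}\|F-1\|^{2}+(\bar{v}_{s}-v_{*})\|\Pi F\|^{2}$.

Now expand the quadratic functional in (\ref{var}) around its minimizer at
$v=v_{*}$. With $F_{*}=\lambda/\{\gamma(v_{*})(c_{*}+\lambda)\}$, we obtain
\begin{align}
\tau-\tau_{*}&\geq v_{*}\|F-F_{*}\|^{2}+(\bar{v}_{s}-v_{*})\|\Pi F\|^{2}
\nonumber\\
&\geq\tfrac{1}{2}v_{*}(\bar{v}_{s}-v_{*})\|\Pi F_{*}\|^{2}.\label{gap}
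\end{align}
In particular, Lemma~\ref{lem_den} gives $\bar{v}_{t+1}\geq v_{*}$, which closes
the induction. So far we have used neither genericity nor non-Gaussianity.

For any polynomial $g$ of degree at most $n$, the polynomial
$1-(c_{*}+\lambda)g$ equals one at $\lambda=-c_{*}$. Expand it in the
orthonormal Legendre polynomials of the interval in the definition of
genericity. Their values at $-c_{*}$ grow at most geometrically, so its norm on
that interval is at least $e^{-C(n+1)}$. Since $F_{*}$ is a non-constant affine
function of $(c_{*}+\lambda)^{-1}$, we get $\|\Pi F_{*}\|\geq e^{-C(n+1)}$.

As $X$ is not Gaussian, $\varphi'$ and $\mmse'$ are bounded away from zero on
$[\tau_{*},\tau_{*}+1]$, and $v_{*}<1$. After enlarging $C$,
Lemma~\ref{lem_den} and (\ref{gap}) give
\[
\min\{\bar{v}_{t+1}-v_{*},\mathcal{E}_{t}-\mathcal{E}_{*}\}
\geq(\bar{v}_{s}-v_{*})e^{-C(n+1)}.
\]
Apply this to each block $I=\{s+1,\ldots,t+1\}$ with $n=\mathsf{d}(I)$, and
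finally to $s=t=T$ with $n=0$.
\end{IEEEproof}

\begin{lemma} \label{lem_many}
There is a measure $w$ on the non-negative integers, depending on $T$ and of
total mass at most $m$, such that for all $1\leq K<K'$ and all $\ell$ dividing
$T$,
\[
\mathsf{d}_{\ell}\leq2md\left\{K(\mathsf{j}_{\ell}+\ell^{-1})
+w((K,K'])+m\ell/K'\right\}.
\]
\end{lemma}
\begin{IEEEproof}
The coefficient of $\bs{x}_{s}$ in $\bs{S}_{t}$ is
$\bs{g}_{t,s}=\bs{\Phi}_{t}\cdots\bs{\Phi}_{s+1}\bs{b}_{s}\in\R[\lambda]^{m}$.
It has degree at most $d(t-s+1)$, and its first entry is $p_{t,s}$. Let
$k_{s}\in\{0,1,\ldots,\infty\}$ be the least $k$ for which $\bs{g}_{s+k,s}$
lies in the span of $\bs{g}_{s+k,s+1},\ldots,\bs{g}_{s+k,s+k}$ over the field
$\R(\lambda)$. Multiplication by the later $\bs{\Phi}_{t}$ preserves this linear
relation.

At time $t$, the vectors $\bs{g}_{t,s}$ with $s\leq t<s+k_{s}$ are linearly
independent over $\R(\lambda)$, because none is spanned by later ones. There
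are thus at most $m$ of them. With $k'_{s}=\min\{k_{s},T-s+1\}$, summing over
$t\leq T$ gives $\sum_{s\leq T}k'_{s}\leq mT$. Let $w$ put mass $k'_{s}/T$ at
the point $k'_{s}$ for each $s\leq T$.

Take a block $I$ and a time $t\in I$ at which $\mathsf{d}(I)$ is attained. Let
$\phi(s)=\max_{s\leq s'\leq t}\deg p_{t,s'}$, with $\phi(t+1)=0$. We claim that
for $s\in I$ with $s\leq t$,
\begin{equation} \label{jump}
\phi(s)-\phi(s+1)\leq2md\min\{k_{s},t-s+1\}.
\end{equation}
If $k_{s}=0$, then $p_{t,s}=0$. If $k_{s}>t-s$, use
$\deg p_{t,s}\leq d(t-s+1)$. Otherwise, apply Cramer's rule at time $s+k_{s}$.
It writes $p_{t,s}$ as a combination of $p_{t,s+1},\ldots,p_{t,s+k_{s}}$ whose
coefficients are ratios of polynomials of degree at most
$md(k_{s}+1)\leq2mdk_{s}$. This proves (\ref{jump}).

The jumps sum to $\mathsf{d}(I)$, and each is at most $2md\min\{k'_{s},\ell\}$.
Each non-zero jump produces a new degree, so at most $\mathsf{j}(I)+1$ of them
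are non-zero. Hence
\[
\mathsf{d}(I)\leq2md\Bigl\{K(\mathsf{j}(I)+1)
+\sum_{s\in I:\,k'_{s}>K}\min\{k'_{s},\ell\}\Bigr\}.
\]
Sum over $I$, and use $\ell\leq k'_{s}\ell/K'$ when $k'_{s}>K'$.
\end{IEEEproof}

\begin{lemma} \label{lem_few}
Let $B=m(m+1)(d+1)$. If $b\geq2$ and $b^{n+1}$ divides $T$, then
$\sum_{i=1}^{n}\mathsf{j}_{b^{i}}\leq B+nd/b$.
\end{lemma}
\begin{IEEEproof}
Let $\mathbb{K}_{I}$ be the field generated over $\mathbb{Q}$ by the
coefficients of $\bs{\Phi}_{t}$ and $\bs{b}_{t}$ for $t\in I$. Its transcendence
degree $\mathsf{r}(I)$ is at most $B|I|$. Define
$\mathsf{r}_{\ell}=T^{-1}\sum_{I}\mathsf{r}(I)\in[0,B]$.

Let $\mathbb{M}=\mathbb{Q}(\mu_{2},\ldots,\mu_{d\ell})$. By genericity it has
transcendence degree $d\ell-1$. For $s,t$ in a block $I$ of length $\ell$, the
polynomial $p_{t,s}$ has coefficients in $\mathbb{K}_{I}$ and degree
$j\leq d\ell$. If $j\geq2$, then (\ref{exact}) shows that
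$\mu_{j}\in\mathbb{K}_{I}(\mu_{2},\ldots,\mu_{j-1})$. The compositum
$\mathbb{K}_{I}\mathbb{M}$ therefore has transcendence degree at most
$\mathsf{r}(I)+d\ell-1-\mathsf{j}(I)$ over $\mathbb{Q}$, and so at most
$\mathsf{r}(I)-\mathsf{j}(I)$ over $\mathbb{M}$.

For a block $I'$ of length $b\ell$, adjoin first $\mathbb{M}$ and then the
fields of its $b$ sub-blocks. This gives
\[
\mathsf{r}(I')\leq d\ell+\sum_{I\subset I'}\{\mathsf{r}(I)-\mathsf{j}(I)\}.
\]
Summing over $I'$ yields
$\mathsf{j}_{\ell}\leq\mathsf{r}_{\ell}-\mathsf{r}_{b\ell}+d/b$. The sum over
$\ell=b,\ldots,b^{n}$ telescopes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_imp}]
Fix $\epsilon\in(0,1)$. Given $K\geq1$, put $b=\lceil dK/\epsilon\rceil$,
$n=\lceil BK/\epsilon\rceil$, and $K'=mb^{n}/\epsilon>K$. Starting from $K=1$,
apply $K\mapsto K'$ a total of $\lceil m/\epsilon\rceil$ times. Let $T_{0}$ be
the product of the resulting numbers $b^{n+1}$, and let $T$ be any multiple of
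$T_{0}$.

The intervals $(K,K']$ are disjoint, so one of them has $w$-mass at most
$\epsilon$. For that interval, Lemma~\ref{lem_few} provides
$\ell\in\{b,\ldots,b^{n}\}$ with $\mathsf{j}_{\ell}\leq2\epsilon/K$. We also
have $K/\ell\leq\epsilon$ and $m\ell/K'\leq\epsilon$. Lemma~\ref{lem_many} gives
$\mathsf{d}_{\ell}\leq10md\epsilon$, and Lemma~\ref{lem_deg} gives
\[
\mathcal{E}_{T}-\mathcal{E}_{*}\geq\exp\{-C-C(10md+1)\epsilon T\}.
\]
Since $\mathcal{E}_{t}\leq1$ is non-increasing and $\epsilon$ is arbitrary, the
theorem follows.
\end{IEEEproof}

\begin{proposition} \label{prop}
Suppose that the errors $\bs{r}_{t}-\alpha_{t}\bs{x}$ of a scalar-tap algorithm
are asymptotically Gaussian for some constants $\alpha_{t}$, and normalize the
denoisers to be divergence-free. If $X_{1},X_{2},\ldots$ are linearly
independent, then (\ref{exact}) holds.
\end{proposition}
\begin{IEEEproof}
Assume (\ref{exact}) before time $t$, and let
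$Y=\sum_{s}(\int p_{t,s}d\mu)X_{s}$. Apply Lemma~\ref{lem_se} with the centered
polynomials at time $t$. It shows that $R_{t}-Y$ has a linear conditional mean
given $(X,H_{0},\ldots,H_{t-1})$. By hypothesis so does $R_{t}$, and hence $Y$
is linear in these variables. As $Y$ is orthogonal to each $H_{s}$, it is a
multiple of $X$. The bound $\bar{v}_{t}\geq v_{*}>0$ from the proof of
Lemma~\ref{lem_deg} forces $Y=0$.
\end{IEEEproof}

\section{One Pair of Products per Iteration}
\subsection{Square-Root Law for Scalar Taps}
Call a scalar-tap algorithm \emph{single-product} if, in iteration $t\geq1$, it
computes only $\bs{g}_{t}=\W\bs{u}_{t}$, where $\bs{u}_{t}$ is a linear
combination of $\bs{x}_{t}$ and the stored vectors. It then stores $m_{t}$
linear combinations of $\bs{x}_{t}$, $\bs{g}_{t}$, and the old stored vectors,
one of which is $\bs{r}_{t}$. Multiples of $\At\bs{y}$ may be added anywhere,
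and $m_{t}$ may grow. Call the algorithm \emph{restart-free} if
$\deg p_{t,s}=t-s+1$ for all $s\leq t$. AMP and CAMP have both properties when
the divergences of their denoisers are non-zero.

\begin{theorem} \label{thm_sqrt}
If $\eta$ is not an algebraic function, every exactly corrected, restart-free,
single-product algorithm has $m_{t}\geq\sqrt{t}$ for all $t$. If $\mu$ is
generic, then $\eta$ is not algebraic and such an algorithm exists with
$m_{t}\leq2\lceil\sqrt{t}\,\rceil+1$.
\end{theorem}
\begin{IEEEproof}
Let $\mathcal{F}_{t}$ be the space of real sequences supported on
$\{1,\ldots,t\}$. For an infinite lower-triangular matrix $G$, put
$\partial_{t}G=\dim(\mathcal{F}_{t}+G\mathcal{F}_{t})-t$. This is the rank of
the block of $G$ with rows $>t$ and columns $\leq t$. A linear recursion
computing $G$ must store at least $\partial_{t}G$ numbers after step $t$.
Conversely, $\partial_{t}G$ numbers suffice for all $t$ simultaneously: store
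the past input modulo the kernel of that block~\cite{Dewilde98}.

Ignore $\At\bs{y}$, and regard the scalar sequences $x$ and $g$ as free inputs
of the algorithm. Then
\[
u=Px-Kg,\quad r=Cx-Eg,
\]
with lower-triangular $P,C,E$ and strictly lower-triangular $K$. Setting
$g=\lambda u$ gives $[p_{t,s}]=C-\lambda E(I+\lambda K)^{-1}P$. The algorithm is
therefore restart-free exactly when all $P_{t,t}$, $E_{t,t}$, and $K_{t+1,t}$
are non-zero. Condition~(\ref{exact}) reads $C=E\Gamma(K)P$, where $\Gamma$ is
the power series $(1-\eta(z))/z$. Hence
\begin{equation} \label{zero}
r=E\{\Gamma(K)u-\eta(K)g\}.
\end{equation}

Running the algorithm with $x=0$ shows $\partial_{t}K\leq m_{t}$.
Alternatively, use the stored numbers at each step to choose $x_{t}$ so that
$u_{t}$ takes a prescribed value, and then $g_{t}$ so that $r_{t}=0$. By
(\ref{zero}), this computes $g=J(K)u$ with $J=\Gamma/\eta$. Thus
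$\partial_{t}J(K)\leq m_{t}$ as well.

Since $\eta=1/(1+zJ)$, the series $J$ is not algebraic. Every non-zero power
series in $K$ is injective, because $K$ is. The sequences therefore form a
torsion-free module over $\R[z_{1},z_{2}]$, with $z_{1}$ acting as $K$ and
$z_{2}$ as $J(K)$. The submodule generated by $\mathcal{F}_{t}$ is finitely
generated, so it embeds in a free module.

Fix a monomial order on that free module, and let $\mathcal{L}$ be the set of
the $t$ leading monomials of $\mathcal{F}_{t}$. The leading monomials of
$\mathcal{F}_{t}+z_{i}\mathcal{F}_{t}$ include
$\mathcal{L}\cup z_{i}\mathcal{L}$, so
$|z_{i}\mathcal{L}\setminus\mathcal{L}|\leq m_{t}$. Every line of monomials in
direction $z_{i}$ that meets $\mathcal{L}$ contributes an element to this
difference. A monomial is determined by its two lines, and so
$t\leq m_{t}^{2}$.

For the upper bound, order the series $z^{i}\Gamma^{j}$ by $\max\{i,j\}$, then
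by $i+j$, then by $i$. Let $\mathcal{G}_{t}$ be the span of the first $t$ of
them. The determinant of their first $t$ Taylor coefficients is a rational
polynomial in $\mu_{2},\mu_{3},\ldots$. It is not the zero polynomial: for the
formal choice $\Gamma=e^{z}$, the $t$ series form a basis of solutions of a
constant-coefficient linear differential equation of order $t$. For generic
$\mu$, all these determinants are thus non-zero. In particular, $\Gamma$ and
$\eta$ are not algebraic.

It follows that each $\mathcal{G}_{t}$ contains a series $\psi_{t}$ vanishing to
order exactly $t-1$. Identify a sequence $(a_{t})$ with the series
$\sum_{t}a_{t}\psi_{t}$, so that $\mathcal{F}_{t}=\mathcal{G}_{t}$, and let $K$
be multiplication by $z$. Then $K$ is strictly lower-triangular with non-zero
subdiagonal. The first $t$ exponent pairs form a down-closed subset of a square
of side $\lceil\sqrt{t}\,\rceil$. Hence $\partial_{t}K$ and
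$\partial_{t}\Gamma(K)$ are at most $\lceil\sqrt{t}\,\rceil$. Take $u=x-Kg$ and
$r=\Gamma(K)x-g$, and store one more vector for $\bs{r}_{t}$.
\end{IEEEproof}

\subsection{Sampled CAMP} \label{sec_sampled}
Random diagonal taps remove this lower bound too. CAMP starts from
$\bs{x}_{0}=\bs{0}$ and computes $\bs{r}_{t}=\bs{x}_{t}+\At\bs{z}_{t}$,
$\bs{x}_{t+1}=f_{t}(\bs{r}_{t})$, and
\[
\bs{z}_{t}=\bs{y}-\A\bs{x}_{t}+\sum_{s<t}G_{t,s}\bs{z}_{s},\quad
G_{t,s}=\xi_{s}\cdots\xi_{t-1}g_{t-s-1}.
\]
We take $\xi_{t}$ to be the SE divergence, for which
$f_{t}(X+H_{t})-\xi_{t}H_{t}$ is orthogonal to $H_{t}$. By
\cite[Theorem~2]{CAMP}, the taps $g_{t}$ satisfy the power-series identity
\begin{equation} \label{taps}
\eta\left(\frac{\zeta k(\zeta)}{1-\zeta}\right)=1-\zeta,\quad
k(\zeta)=\Bigl(1-\sum_{t\geq0}g_{t}\zeta^{t+1}\Bigr)^{-1}.
\end{equation}
With $\bar{G}_{t,j}=\sum_{s<j}G_{t,s}$, summation by parts gives
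\begin{equation} \label{parts}
\sum_{s<t}G_{t,s}\bs{z}_{s}=\bar{G}_{t,t}\bs{z}_{t-1}
-\sum_{j=1}^{t-1}\bar{G}_{t,j}(\bs{z}_{j}-\bs{z}_{j-1}).
\end{equation}

Fix $\omega\in(0,1)$ and give each row $i$ one register, initially empty. At
the end of iteration $j\geq1$, each row independently overwrites its register
with $(j,[\bs{z}_{j}-\bs{z}_{j-1}]_{i})$ with probability $\omega$. In each
row, \emph{sampled CAMP} replaces the last sum in (\ref{parts}) by the one term
held in the register, divided by its probability $\omega(1-\omega)^{t-1-j}$. An
empty register contributes zero. The algorithm stores $\bs{x}_{t+1}$,
$\bs{z}_{t}$, and two vectors for the registers, besides $\mathcal{O}(t)$
scalars.

\begin{theorem} \label{thm_camp}
In the model of Section~\ref{sec_model}, let $\bs{U}$ be the identity, or Haar
and independent of $\bs{\Sigma}$. For any Lipschitz denoisers, the errors
$\bs{h}_{t}=\bs{r}_{t}-\bs{x}$ of sampled CAMP are asymptotically Gaussian.
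\end{theorem}
\begin{IEEEproof}
Put $\bs{q}_{0}=-\bs{x}$ and
$\bs{q}_{t}=\bs{x}_{t}-\bs{x}-\xi_{t-1}\bs{h}_{t-1}$. The recursion expresses
$\bs{z}_{t}$ and $\bs{h}_{t}$ linearly in $\bs{w}$ and $\{\bs{q}_{s}\}$, which
gives the form (\ref{gem}). The orthogonality in Lemma~\ref{lem_se} holds by the
choice of $\xi_{t}$. The required normalized traces involve words in $\A\At$ and
bounded diagonal matrices with i.i.d.\ rows. They converge to constants, by the
law of large numbers for $\bs{U}=\I$ and by asymptotic
freeness~\cite{Collins06} for Haar $\bs{U}$. It therefore suffices to check the
trace condition after averaging over the registers.

The sampled sum is $\sum_{j}\D_{t,j}(\bs{z}_{j}-\bs{z}_{j-1})$, where the
diagonal matrix $\D_{t,j}$ has mean $\bar{G}_{t,j}\I$. It depends only on the
random choices at times $j,\ldots,t-1$. The coefficient matrices in
$\bs{z}_{j}$ and $\bs{z}_{j-1}$ depend only on $\A$ and the choices before time
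$j$. The expectations thus factor, and the mean coefficient matrices obey the
recursion of the original CAMP.

Consequently, the mean coefficient of $\bs{q}_{s}$ in $\bs{h}_{t}$ is
$\xi_{s}\cdots\xi_{t-1}$ times the coefficient of $\zeta^{t-s}$ in
$p(\zeta,\W)$, where $p=(1-\lambda k)(1+\zeta p)$. Solving this and using
(\ref{taps}),
\[
\int(1+\zeta p)\,d\mu=\int\frac{d\mu}{1-\zeta+\lambda\zeta k(\zeta)}=1.
\]
Hence $\int p\,d\mu=0$, which is the trace condition.
\end{IEEEproof}

We close with the ill-conditioned spectrum studied in \cite{CAMP}.

\begin{corollary}
Let $M\leq N$, let $\bs{V}$ be Haar, and let $\bs{U}$ be as in
Theorem~\ref{thm_camp}. Suppose that the singular values form a geometric
progression with fixed condition number $\kappa>1$. Every exactly corrected,
restart-free, single-product algorithm with scalar taps stores at least
$\sqrt{t}$ vectors in iteration~$t$. Sampled CAMP and DC-AMP have
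asymptotically Gaussian errors with four stored vectors.
\end{corollary}
\begin{IEEEproof}
With $C=2\delta^{-1}\ln\kappa$, the proof of \cite[Corollary~2]{CAMP} gives
\[
\eta(z)=1-\frac{1}{C}\ln\frac{\kappa^{2}-1+\kappa^{2}Cz}{\kappa^{2}-1+Cz}.
\]
This function has logarithmic singularities and is not algebraic. Apply
Theorems~\ref{thm_gauss}, \ref{thm_sqrt}, and \ref{thm_camp}.
\end{IEEEproof}

\end{document}
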